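# ASYMPTOTIC OPTIMALITY OF GENERALIZED CROSS-VALIDATION FOR STEIN ESTIMATES IN RIDGE REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

Generalized cross-validation (GCV) may choose an inefficient ridge parameter when the eigenvalues of the design are not widely spread. For independent normal errors, we show that the same choice is asymptotically optimal for the associated Stein estimates under every design, provided that an oracle total risk diverges. This follows from a finite sample bound that places no condition on the design or the mean. Stein estimates use the error variance. We determine exactly which asymptotic oracle bounds can be attained without it, and show that estimates based on GCV attain all of them.

*Key words and phrases.* Generalized cross-validation, nil-trace estimates, oracle inequalities, ridge regression, Stein estimates, unknown variance.

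## 1. Introduction.

Let $y=\mu+e$, where $\mu\in\mathbb R^n$ is arbitrary and $e\sim N(0,\sigma^2I)$. Given a design matrix $X$ with $n$ rows, the ridge estimate of $\mu$ is $M(h)y$, where $M(h)=X(X'X+hI)^{-1}X'$. Put $A(h)=I-M(h)$. In asymptotic statements everything except $\sigma$ may depend on $n$. GCV (Craven and Wahba, 1979) chooses the minimizer $\hat h_G$ of

$$G_n(h)=n\|A(h)y\|^2/(\operatorname{tr}A(h))^2.\tag{1.1}$$

Write $L_n(h)=n^{-1}\|M(h)y-\mu\|^2$ and $R_n(h)=EL_n(h)$, and let $L_n^*$ and $R_n^*$ be their infima over $h$. A selection rule is asymptotically optimal (a.o.) for a family of estimates if its loss, divided by the smallest loss in the family, tends to 1 in probability.

Li (1986) proved that $C_L$ (Mallows, 1973) is a.o. for ridge estimates under every design, assuming only

$$nR_n^*\to\infty.\tag{A.1}$$

For GCV he made two further assumptions. His (A.2) says that the coefficient of variation of the eigenvalues diverges, even after any $o(n)$ of the largest are removed. His (A.3) says that $L_n^*\to0$. He also gave a design that violates (A.2) and for which GCV is not a.o. His proof passes through the Stein estimates

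$$\tilde\mu(h)=y-\sigma^2\frac{\operatorname{tr}A(h)}{\|A(h)y\|^2}A(h)y,\tag{1.2}$$

whose losses we denote by $\tilde L_n(h)$. A simplified form of their unbiased risk estimate (Stein, 1981) is minimized by $\hat h_G$. Under the extra assumptions, $\tilde\mu(\hat h_G)$ is close to the ridge estimate.

We ask what GCV does for the Stein estimates themselves once those assumptions are dropped. Consider the family

$$y-cA(h)y,\qquad c\ge0,\ h>0,\tag{1.3}$$

which contains all the ridge and Stein estimates. Let $L_n^\circ$ and $R_n^\circ$ be the infima of the loss and the risk over $(c,h)$. We show that, uniformly over all designs and means,

$$\tilde L_n(\hat h_G)=L_n^\circ+O_p\{\sigma(L_n^\circ/n)^{1/2}+\sigma^2/n\}.\tag{1.4}$$

The order of the remainder cannot be improved by any rule that selects from (1.3). Moreover, $\tilde L_n(\hat h_G)/L_n^\circ\to1$ if and only if

$$nR_n^\circ\to\infty.\tag{A.1$^\circ$}$$

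Nothing like (A.2) or (A.3) is needed. In Li's counterexample the Stein estimate at $\hat h_G$ has asymptotically less than half the loss of the best ridge estimate.

An invariance explains the contrast. Replacing $XX'$ by $XX'+sI$ and $h$ by $h-s$ multiplies $A(h)$ by a scalar, and so leaves (1.1) unchanged. It does change the ridge estimate and the coefficient of variation. The estimates obtained from these shifts are those in (1.3), with $c=1-s/h$. GCV cannot distinguish among the shifts, and it is optimal for the best one.

The rule $\hat h_G$ does not use $\sigma$, but (1.2) does. Section 3 finds the price of not knowing it. If $L_n^\circ/\sigma^2\to\rho\in(0,1)$, an estimate based on GCV alone has inefficiency $1/(1-\rho)$. No estimate that is free of $\sigma$, and is consistent whenever the oracle is, can guarantee less. Rules confined to ridge estimates pay more. When $R_n^*/\sigma^2$ is at most a small $\rho$ and (A.1) holds, their best worst-case inefficiency exceeds 1 by a quantity of order $\rho^{1/2}$.

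Li and Hwang (1984) studied (1.2) for nonrandom $h$. Li (1985) found the connection with GCV and proved consistency results. He also observed that GCV is $C_L$ applied to the nil-trace estimates of Section 3, and Li (1987) used this for discrete index sets under additional conditions. Kneip (1994) obtained a remainder like that in (1.4) for $C_L$ over ordered linear smoothers; see also Cao and Golubev (2006). Bellec and Yang (2019) reduced it to order $\sigma^2/n$ by averaging. These results do not cover (1.3), which is neither ordered nor bounded. Example 3 shows that (1.4) is false for general ordered smoothers.

Beran and Dümbgen (1998) and Cavalier and Tsybakov (2001) constructed other estimates that compete with monotone shrinkage rules. For unknown variance, Arlot and Bach (2009) proved oracle inequalities under conditions on the bias and degrees of freedom, with a logarithmic factor in the remainder. Baraud, Giraud and Huet (2014) treated very general families, with a leading constant larger than 1. Patil et al. (2021) and Shinkyu (2026) studied GCV for a different loss, the out-of-sample error under a random design.

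Our argument rests on the fact that ratios of eigenvalues of $A(h)$ are monotone in $h$. Dividing by one eigenvalue therefore gives a path to which a maximal inequality for ordered processes applies. The usual step of showing that loss and risk are uniformly equivalent is unavailable. Indeed, if $XX'$ has a one-dimensional null space orthogonal to $\mu$, their ratio at $h=0$ tends to a $\chi_1^2$ variable as $c\to\infty$. We replace that step by a one-sided bound.

## 2. Stein estimates.

This section is devoted to the following result.

**THEOREM 1.** *For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that for all $n,X,\mu$ and $\sigma$, with probability at least $1-\delta$,*

$$\tilde L_n(\hat h_G)\le L_n^\circ+C_\delta\{\sigma(L_n^\circ/n)^{1/2}+\sigma^2/n\}.\tag{2.1}$$

*As $n\to\infty$, $\tilde L_n(\hat h_G)/L_n^\circ\to1$ in probability if and only if* (A.1°) *holds.*

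In particular, (A.1°) makes GCV a.o. for the Stein estimates. Since $L_n^\circ\le L_n^*$, condition (A.1) alone gives $\tilde L_n(\hat h_G)\le(1+o_p(1))L_n^*$.

Take $\sigma=1$ and rotate so that $XX'$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_n\ge0$. We identify diagonal matrices with vectors and multiply vectors coordinatewise. Then $A(h)$ is a positive multiple of the vector $a(h)$ with coordinates $(h+\lambda_n)/(h+\lambda_i)$. We define (1.1) and (1.2) at $h=0,\infty$ through the limits of $a(h)$. The set $\mathcal A=\{a(h):0\le h\le\infty\}$ is compact, and

$$0\le a_1(h)\le\dots\le a_n(h)=1,\qquad a_i(h)a_j(h')\le a_i(h')a_j(h)\quad(i<j,\ h<h').\tag{2.2}$$

Nothing else about $\mathcal A$ is used in Theorems 1 and 2. They therefore also hold for smoothing splines, where the first few $\lambda_i$ are infinite, and for nested least squares models of dimension less than $n$.

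Let $\mathcal B=\{ca:c\ge0,\ a\in\mathcal A\}$ and $\eta_i=e_i^2-1$. The total loss and risk of $y-by$ are

$$\ell(b)=\|e-by\|^2,\qquad r(b)=\|b\mu\|^2+\|1-b\|^2.$$

Their minima over $\mathcal B$ are $\ell^\circ=nL_n^\circ$ and $r^\circ=nR_n^\circ$. Define

$$N(b)^2=\|b\mu\|^2+\|b\|^2,\qquad S(b)=\|by\|^2-2\operatorname{tr}b,$$

$$D(b)=\langle e,by\rangle-\operatorname{tr}b=\langle b\mu,e\rangle+\langle b,\eta\rangle,\qquad Z(b)=D(b)-\textstyle\sum_i\eta_i.$$

Then

$$\ell(b)=\|e\|^2+S(b)-2D(b).\tag{2.3}$$

On the ray through $a=a(h)$, $S$ is minimized at $\tilde b(a)=a\operatorname{tr}a/\|ay\|^2$. This point gives the Stein estimate, and the minimum is $-n/G_n(h)$. Hence $\hat b=\tilde b(a(\hat h_G))$ minimizes $S$ over $\mathcal B$.

In this section $O_p$ bounds are uniform in $n$, $\mathcal A$, $\mu$ and any other nonrandom quantity that appears. Call a set of vectors *monotone* if, after the signs of some fixed coordinates are changed, it is totally ordered coordinatewise. This property is preserved by taking subsets and by applying a monotone function to each coordinate. By (2.2), for each $m$,

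$$\mathcal A_m=\{a/a_m:a\in\mathcal A,\ a_m>0\}$$

is monotone: its coordinates before $m$ increase with $h$, and those after $m$ decrease.

The first lemma is a version of the maximal inequalities of Kneip (1994) and Cao and Golubev (2006).

**LEMMA 2.1.** *Let $\xi$ be $e$ or $\eta$, and let $\mathcal Z$ be monotone. There is an absolute constant $C$ such that, for all $t,s>0$,*

$$E\sup_{z\in\mathcal Z,\ \|z\|\le t}\langle z,\xi\rangle^8\le Ct^8,\qquad E\sup_{z\in\mathcal Z}\frac{|\langle z,\xi\rangle|}{\|z\|^2+s}\le Cs^{-1/2}.$$

PROOF. For the first bound we may assume that $\mathcal Z$ is finite and lies in the ball of radius $t$. Let $z^0$ be its first element, and put $\phi(z)=\|z-z^0\|^2\in[0,4t^2]$. Successive increments have nonnegative inner products, so $\|z-z'\|^2\le|\phi(z)-\phi(z')|$.

Divide $[0,4t^2]$ into $2^k$ equal intervals. Let $\pi_kz$ be the first element whose $\phi$ value lies in the same interval as $\phi(z)$. The differences $\pi_kz-\pi_{k-1}z$ take at most $2^k$ values and have norm at most $3t2^{-k/2}$. Also $E\langle v,\xi\rangle^8\le C\|v\|^8$ for every fixed $v$. The $L^8$ norm of the supremum is therefore at most $Ct\sum_{k\ge0}2^{k/8-k/2}$.

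For the second bound, apply the first with $t^2=2^js$ and sum over the shells $j\ge0$. □

For $K\ge1$, let $\Omega_K$ be the event that, for every $k\le n$,

$$\sum_{i>n-k}y_i^2\ge\frac kK,\qquad \frac kK\le\sum_{i>n-k}e_i^2\le Kk,\qquad \sum_{i\le k}e_i^2\ge\frac kK.$$

**LEMMA 2.2.** *As $K\to\infty$, $P(\Omega_K)\to1$ uniformly. On $\Omega_K$, every vector $b$ with $0\le b_1\le\dots\le b_n$ satisfies*

$$\|b\|^2\le K\|by\|^2,\qquad N(b)\le3K\|by\|,\qquad \|1-b\|^2\le K\|(1-b)e\|^2.\tag{2.4}$$

PROOF. A noncentral chi-square variable is stochastically larger than a central one. Both $P(\chi_k^2\le k/K)$ and $P(\chi_k^2\ge Kk)$ are at most $q_K^k$, where $q_K\to0$. Summing over $k$ proves the first assertion.

Summation by parts gives the first inequality in (2.4), and also $\|be\|^2\le K\|b\|^2$. Thus $\|b\mu\|\le(1+K)\|by\|$, and the second inequality follows. For the third, sum by parts separately for the nonincreasing vector $(1-b)_+$ and the nondecreasing vector $(b-1)_+$. □

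For a set $I$ of indices, put $D_I(b)=\sum_{i\in I}b_i(\mu_ie_i+\eta_i)$.

**LEMMA 2.3.** *For each nonrandom $I$,*

$$\sup_{a\in\mathcal A}|D_I(a)|/\|ay\|=O_p(n^{1/4}).\tag{2.5}$$

*Furthermore,*

$$\sup_{a\in\mathcal A}|D(\tilde b(a))|=O_p(n^{1/2}).\tag{2.6}$$

PROOF. For an index $m$ and $\alpha>0$, consider the class of $a\in\mathcal A$ with $\alpha\le a_m/N(a)\le2\alpha$. In this class $z=a/a_m$ belongs to $\mathcal A_m$, $N(z)\le1/\alpha$, and $|D_I(a)|/N(a)\le2\alpha|D_I(z)|$. By Lemma 2.1, the supremum of $|D_I(a)|/N(a)$ over one such class has $L^8$ norm bounded by an absolute constant. It remains to count classes.

For every $a$ there is an $m$ with $1/n\le a_m^2(1+\mu_m^2)/N(a)^2\le1$. Hence at most $n(1+\log_2n)\le n^2$ classes cover $\mathcal A$. The supremum over $\mathcal A$ has $L^8$ norm at most $Cn^{1/4}$, and (2.4) gives (2.5).

Next put $g(a)=(\operatorname{tr}a)^2/N(a)^2\in(0,n]$. On $\Omega_K$,

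$$|D(\tilde b(a))|\le9K^2g(a)^{1/2}|D(a)|/N(a).$$

Fix $j\ge1$ and $\gamma=2^{-j}n$, and suppose that $\gamma<g(a)\le2\gamma$. Set $k=\lfloor\gamma/4\rfloor$ and $m=n-k$. The vector $a/N(a)$ has norm at most 1 and trace at least $\gamma^{1/2}$. Its last $k$ coordinates contribute at most $k^{1/2}\le\gamma^{1/2}/2$ to the trace. Since its coordinates are nondecreasing,

$$\gamma^{1/2}/(2n)\le a_m/N(a)\le(k+1)^{-1/2}\le2\gamma^{-1/2}.$$

Thus $j+2$ classes cover all such $a$. It follows that

$$E\sup_a g(a)^{1/2}|D(a)|/N(a)\le C\sum_{j\ge1}(j+2)(2^{1-j}n)^{1/2}\le C'n^{1/2},$$

which proves (2.6). □

A preliminary form of Theorem 1 is now at hand. Completing the square in $c$ gives

$$\ell(\tilde b(a))-\min_{c\in\mathbb R}\ell(ca)=D(a)^2/\|ay\|^2.\tag{2.7}$$

By (2.5) this is $O_p(n^{1/2})$, uniformly in $a$. By (2.3) and (2.6), $\ell(\hat b)\le\min_a\ell(\tilde b(a))+O_p(n^{1/2})$. Therefore

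$$\ell(\hat b)=\ell^\circ+O_p(n^{1/2}).\tag{2.8}$$

This suffices when $\ell^\circ$ is of order $n$. To handle smaller losses, fix $m=\lceil n/2\rceil$ and call $b\in\mathcal B$ *central* if $1/2\le b_m\le2$.

**LEMMA 2.4.** *With probability tending to 1 as $n\to\infty$, uniformly in $\mathcal A$ and $\mu$, every noncentral $b$ has $\ell(b)\ge n/20$.*

PROOF. Take $I=\{i\le m\}$ if $b_m<1/2$, and $I=\{i\ge m\}$ if $b_m>2$. In either case $|\sum_I(1-b_i)|\ge n/4$. We have

$$\sum_{i\in I}e_i(e_i-b_iy_i)=\sum_{i\in I}(1-b_i)+\sum_{i\in I}\eta_i-D_I(b).$$

If $\ell(b)\le n$, then $\|by\|\le\|e\|+n^{1/2}$. By (2.5), the last two terms are then $O_p(n^{3/4})$, uniformly in $b$. The Cauchy–Schwarz inequality gives $\|e\|\ell(b)^{1/2}\ge n/4-O_p(n^{3/4})$, and the lemma follows. □

**PROPOSITION 2.1.** *For every nonrandom $s\ge1$,*

$$\sup_{b\in\mathcal B}r(b)/(\ell(b)+1)=O_p(1),\tag{2.9}$$

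$$\sup_{b\ \mathrm{central}}|Z(b)|/(\ell(b)+s)=O_p(s^{-1/2}),\tag{2.10}$$

$$\sup_{b\ \mathrm{noncentral}}|Z(b)|/(\ell(b)+1)=O_p(n^{-1/4}).\tag{2.11}$$

PROOF OF (2.9). On $\Omega_K$, we have

$$r(b)^{1/2}\le n^{1/2}+N(b)\le n^{1/2}+3K\{\|e\|+\ell(b)^{1/2}\}.$$

Hence $r(b)\le C_K(n+\ell(b))$. This settles the case of bounded $n$ and, by Lemma 2.4, the case of noncentral $b$.

Write a central $b$ as $tz$, with $1/2\le t\le2$ and $z\in\mathcal A_m$. We first remove its large coordinates. Put

$$z'=\min(z,4K),\qquad b'=tz',\qquad J=\{i:z_i>4K\}.$$

The set $J$ is a terminal segment of indices, and $b_i\ge2K$ on it. So on $\Omega_K$,

$$\|b1_Jy\|^2\ge\|b1_J\|^2/K\ge4K|J|\ge4\|1_Je\|^2.$$

Consequently $\|b1_Jy\|\le2\ell(b)^{1/2}$. Since $0\le b-b'\le b1_J$, applying (2.4) to $b1_J$ gives

$$\ell(b')\le9\ell(b),\qquad r(b)^{1/2}\le r(b')^{1/2}+6K\ell(b)^{1/2}.\tag{2.12}$$

Now

$$\ell(b')=\|(1-b')e\|^2+\|b'\mu\|^2-2t\langle z'\mu,e\rangle+2t^2\langle(z')^2\mu,e\rangle.$$

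By (2.4), the first two terms sum to at least $r(b')/K$. The vectors $z'\mu$ and $(z')^2\mu$ range over monotone sets, and their norms are at most $8Kr(b')^{1/2}$. By Lemma 2.1, for any constant $s_1>0$, the last two terms are together bounded in absolute value by $W(r(b')+s_1)$. Here $W$ does not depend on $b$, and $EW\le C_Ks_1^{-1/2}$.

Choose first $K$ and then $s_1$ so large that $\Omega_K\cap\{W\le1/(2K)\}$ has probability as close to 1 as desired. On this event $r(b')\le2K\ell(b')+s_1$. Together with (2.12), this proves (2.9). □

PROOF OF (2.10) AND (2.11). Let $b=tz$ be central. At least $n/2$ of its coordinates satisfy $|1-b_i|\ge|1-t|$. Hence

$$n(1-t)^2\le2r(b),\qquad \|z\mu\|\le2r(b)^{1/2},\qquad \|z-1\|\le5r(b)^{1/2}.$$

Decompose

$$Z(b)=t\langle z\mu,e\rangle+t\langle z-1,\eta\rangle+(t-1)\textstyle\sum_i\eta_i.$$

Apply Lemma 2.1 to the first two terms. For the third, use $\sum\eta_i=O_p(n^{1/2})$ and $r^{1/2}/(r+s)\le s^{-1/2}$. We obtain $|Z(b)|\le O_p(s^{-1/2})(r(b)+s)$, uniformly over central $b$. Now (2.10) follows from (2.9).

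For arbitrary $b$, (2.5) gives $|Z(b)|\le O_p(n^{1/4})\{\ell(b)^{1/2}+n^{1/2}\}$. This proves (2.11) directly for bounded $n$, and by Lemma 2.4 otherwise. □

PROOF OF THEOREM 1. Markov's inequality and (2.9) show that

$$\ell^\circ=O_p(r^\circ+1),\qquad r^\circ=O_p(\ell^\circ+1).\tag{2.13}$$

Fix $\delta$. For $n$ below any threshold depending only on $\delta$, (2.8) implies (2.1). So let $n$ be large, and put $s=r^\circ+s_0$, where $s_0\ge1$ will be chosen below. With probability at least $1-\delta$, the conclusion of Lemma 2.4 holds, and (2.8), (2.10) and (2.13) hold with a constant $C$ depending only on $\delta$.

If $\ell^\circ\ge n/40$, then (2.8) gives (2.1). Otherwise $\ell(\hat b)<n/20$, so both $\hat b$ and a minimizer $b^\circ$ of $\ell$ are central. Since $S(\hat b)\le S(b^\circ)$, (2.3) gives

$$\ell(\hat b)-\ell^\circ\le2|Z(\hat b)|+2|Z(b^\circ)|\le2Cs^{-1/2}\{\ell(\hat b)+\ell^\circ+2s\}.$$

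Take $s_0=1+16C^2$. Rearranging yields $\ell(\hat b)-\ell^\circ\le8Cs^{-1/2}(\ell^\circ+s)$. By (2.13) this is at most $C_\delta\{(\ell^\circ)^{1/2}+1\}$, which proves (2.1).

Under (A.1°), $\ell^\circ\to\infty$ in probability by (2.13), so $\ell(\hat b)/\ell^\circ\to1$.

Conversely, suppose that $r^\circ$ is bounded along a subsequence. There $\ell(\hat b)=O_p(1)$, and so $Z(\hat b)=O_p(1)$ by Proposition 2.1. Thus $D(\hat b)=\sum\eta_i+O_p(1)$ and $\|\hat by\|^2/n\to1$. The loss-minimizing multiple of $\hat b$ is $1+D(\hat b)/\|\hat by\|^2$, which is positive with probability tending to 1. By (2.7),

$$\ell(\hat b)-\ell^\circ\ge D(\hat b)^2/\|\hat by\|^2,$$

and the right side converges in law to $2\chi_1^2$. As $\ell^\circ=O_p(1)$, the ratio cannot tend to 1. □

## 3. Unknown variance.

Replacing $\sigma^2$ in (1.2) by $G_n(h)$ gives the nil-trace estimate of Li (1985),

$$\bar\mu(h)=y-nA(h)y/\operatorname{tr}A(h).$$

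Denote its loss by $\bar L_n(h)$. The estimate $\bar\mu(\hat h_G)$ is computed from $X$ and $y$ alone.

**THEOREM 2.** *The following hold for every sequence of designs.*

(i) *Under* (A.1°), *$\bar L_n(\hat h_G)/\inf_h\bar L_n(h)\to1$ in probability.*

(ii) *If $P\{L_n^\circ\le\rho_0\sigma^2\}\to1$ for some $\rho_0<1$, then*

$$\bar L_n(\hat h_G)=\frac{L_n^\circ}{1-L_n^\circ/\sigma^2}+O_p\{(L_n^\circ/n)^{1/2}+n^{-1}\}.\tag{3.1}$$

In particular, (A.1) and (A.3) imply $\bar L_n(\hat h_G)\le(1+o_p(1))L_n^*$, whether or not (A.2) holds.

PROOF. Take $\sigma=1$. Under (A.1°), Proposition 2.1 with $s=r^\circ$ and (2.13) give $\sup_{\mathcal B}|Z(b)|/\ell(b)\to0$ in probability. By (2.3), minimizing $S$ over any subset of $\mathcal B$ is then a.o. for that subset. At $b=na(h)/\operatorname{tr}a(h)$ we have $S(b)=nG_n(h)-2n$. This proves (i).

Put $U=n/G_n(\hat h_G)$, so that $U=\operatorname{tr}\hat b=\|\hat by\|^2$. By (2.3), $\ell(\hat b)=\|e\|^2-U-2D(\hat b)$. Hence (2.6) and (2.8) give

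$$U=n-\ell^\circ+O_p(n^{1/2}),\qquad D(\hat b)=O_p(n^{1/2}).\tag{3.2}$$

The nil-trace estimate corresponds to $n\hat b/U$. Since $\langle e-\hat by,\hat by\rangle=D(\hat b)$,

$$\ell(n\hat b/U)=\ell(\hat b)+\frac{(n-U)^2-2(n-U)D(\hat b)}{U}.$$

When $\ell^\circ\le\rho_0n$, (3.2) shows that the last term equals

$$(\ell^\circ)^2/(n-\ell^\circ)+O_p(\ell^\circ n^{-1/2}+1).$$

Here $\ell^\circ n^{-1/2}\le(\ell^\circ)^{1/2}$, and Theorem 1 completes the proof of (ii). □

For spline smoothing, ignorance of $\sigma$ is absorbed in the remainder. Let $M(h)y$ be the fitted values of the minimizer of $n^{-1}\sum(y_i-g(x_i))^2+h\int_0^1(g^{(k)})^2$.

**COROLLARY.** *Let $\mu_i=f(x_i)$, where $f\in W_2^k[0,1]$ is fixed and the $x_i$ are any distinct points of $[0,1]$. Then*

$$\bar L_n(\hat h_G)\le L_n^*+O_p\{(L_n^*/n)^{1/2}+n^{-1}\}.$$

PROOF. Approximate any $g$ by Taylor polynomials of degree $k-1$ on $j$ equal subintervals. The squared error is at most $j^{-1}\int(g^{(k)})^2$ everywhere. By the min-max principle, $\lambda_{kj+1}\le1/j$, and hence $\operatorname{tr}M(h)^2\le k(1+1/h)$. The average squared bias is at most $h\int(f^{(k)})^2$. Taking $h=n^{-1/2}$ gives $L_n^\circ\le L_n^*=O_p(n^{-1/2})$. Thus $(L_n^\circ)^2=O_p\{(L_n^\circ/n)^{1/2}\}$, and (3.1) applies. □

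We next show that the factor in (3.1) is the best possible. Fix a sequence of ridge designs. Say that estimates $\check\mu$, not depending on $\sigma$, *attain* a function $\Psi:[0,1)\to[0,\infty)$ if

$$n^{-1}\|\check\mu-\mu\|^2\le\sigma^2\Psi(\rho)+o_p(1)$$

for every $\sigma$, every $\rho\in[0,1)$ and every sequence of means for which $L_n^\circ/\sigma^2\to\rho$ in probability. For $0\le\kappa\le1$, define

$$\Psi_\kappa(\rho)=\rho+\frac{(1-\rho-\kappa)^2}{1-\rho}=1-2\kappa+\frac{\kappa^2}{1-\rho}.$$

**THEOREM 3.** *For every sequence of ridge designs, $\Psi$ can be attained if and only if $\Psi\ge\Psi_\kappa$ on $[0,1)$ for some $\kappa\in[0,1]$. The estimate $(1-\kappa)y+\kappa\bar\mu(\hat h_G)$ attains $\Psi_\kappa$.*

Since $\Psi_\kappa(0)=(1-\kappa)^2$, every attainable $\Psi$ with $\Psi(0)=0$ satisfies $\Psi(\rho)\ge\Psi_1(\rho)=\rho/(1-\rho)$.

PROOF. With $\sigma=1$, the stated estimate has loss

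$$n^{-1}\ell(\kappa n\hat b/U)=n^{-1}\|e\|^2-2\kappa\{1+D(\hat b)/U\}+\kappa^2n/U.$$

By (3.2) this tends to $\Psi_\kappa(\rho)$.

For the converse, let $\sigma^2=1-\rho$ and draw $\mu$ from $N(0,\rho I)$. Then $y\sim N(0,I)$, whatever the value of $\rho$. Moreover,

$$\mu=\rho y+\{\rho(1-\rho)\}^{1/2}\zeta,$$

where $\zeta\sim N(0,I)$ is independent of $y$. Given any estimate $\check\mu$, let $\hat\kappa$ be the point of $[0,1]$ nearest to $1-\langle\check\mu,y\rangle/\|y\|^2$. Then $\|\check\mu-\rho y\|\ge\|y\|\,|1-\rho-\hat\kappa|$. The component of $\zeta$ along $\check\mu-\rho y$ is $O_p(1)$, so

$$n^{-1}\|\check\mu-\mu\|^2\ge\sigma^2\Psi_{\hat\kappa}(\rho)-o_p(1).\tag{3.3}$$

Apply (3.3) to $\tilde\mu(\hat h_G)$. Since Theorem 1 is uniform in $\mu$, we get $L_n^\circ\ge\sigma^2\rho-o_p(1)$. The estimate $\rho y$ is a limit of members of (1.3), and gives the reverse inequality. Thus $L_n^\circ/\sigma^2\to\rho$ under the joint law of $\mu$ and $y$.

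Now let $\check\mu$ be free of $\sigma$ and attain $\Psi$. The law of $\hat\kappa$ does not depend on $\rho$. Pass to a subsequence along which it converges, and choose $\kappa$ in the support of the limit.

Suppose that $\Psi(\rho)<\Psi_\kappa(\rho)$ for some $\rho$. By (3.3), for some $\varepsilon>0$ the loss exceeds $\sigma^2\Psi(\rho)+\varepsilon$ with joint probability bounded away from 0 along the subsequence. The means for which the conditional probability of this event is bounded away from 0 then have prior probability bounded away from 0. Also, for some $\varepsilon_n\to0$, the means satisfying

$$P_\mu\{|L_n^\circ/\sigma^2-\rho|>\varepsilon_n\}\le\varepsilon_n$$

have prior probability tending to 1. Choose means in the second set for all large $n$, and in both sets along the subsequence. They contradict the assumption that $\Psi$ is attained. □

One may prefer to report an ordinary ridge estimate. The minimum of GCV then serves as a variance estimate in $C_L$, but a larger price is unavoidable.

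**THEOREM 4.** (i) *Let $\hat h$ minimize $\|A(h)y\|^2+2G_n(\hat h_G)\operatorname{tr}M(h)$. If* (A.1) *holds and $\limsup R_n^*/\sigma^2\le\rho<1$, then for every sequence of designs*

$$L_n(\hat h)/L_n^*\le\{1+2\rho^{1/2}/(1-\rho)\}^2+o_p(1).$$

(ii) *For each sufficiently small $\rho>0$ there is a sequence of designs with the following property. For every rule $\hat h$ that does not use $\sigma$, there are a variance and means satisfying the hypotheses of* (i) *for which $P\{L_n(\hat h)/L_n^*\ge1+\rho^{1/2}/40\}$ does not tend to 0.*

The case $\rho=0$ of (i) gives a rule that is a.o. for ridge estimates under (A.1) and (A.3) alone.

PROOF OF (i). Take $\sigma=1$ and $r^*=nR_n^*$. Li (1986, (2.1)–(2.3)) proved that, under (A.1),

$$\sup_h|Z(A(h))|/nR_n(h)\to0,\qquad \sup_h|L_n(h)/R_n(h)-1|\to0$$

in probability. Apart from terms free of $h$, the criterion is therefore

$$nR_n(h)(1+o_p(1))+2(n/U-1)\operatorname{tr}M(h),$$

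uniformly in $h$. Since $\ell^\circ\le r^*(1+o_p(1))$, (3.2) gives

$$2|n/U-1|(n/r^*)^{1/2}\le\beta+o_p(1),\qquad \beta=2\rho^{1/2}/(1-\rho).$$

Also $\operatorname{tr}M(h)\le nR_n(h)^{1/2}$. Put $x^2=R_n(\hat h)/R_n^*$ with $x\ge1$, and compare $\hat h$ with the minimizer of $R_n$. We obtain

$$(1-o_p(1))x^2\le1+(\beta+o_p(1))(x+1).$$

Hence $x\le1+\beta+o_p(1)$, which proves (i). □

PROOF OF (ii). Write $\rho=10\theta^2$, and let $0<\alpha<6\theta^2$ be chosen below. Take $\lambda_i=n^2$ for $i\le k=\lfloor\alpha n\rfloor$, $\lambda_{k+1}=1/\theta$, and $\lambda_i=1$ otherwise. Let $\mu^0$ vanish except for $\mu^0_{k+1}=(8n)^{1/2}\theta$. Consider two models:

$$H_0:\ \mu=\mu^0,\ \sigma^2=1;\qquad H_1:\ \mu\sim N(\mu^0,\theta^2I),\ \sigma^2=1-\theta^2.$$

They give $y$ the same law. Let $Q_0(h)$ and $Q_1(h)$ be the expected losses in the two models. Then

$$Q_1(h)=Q_0(h)+\theta^2\{1-2n^{-1}\operatorname{tr}M(h)\}.\tag{3.4}$$

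There are only three distinct eigenvalues. By the law of large numbers, both $L_n(h)$ and the risk given $\mu$ equal $Q_j(h)+o_p(1)$ under $H_j$, uniformly in $h$.

Over $h\ge n$, the infimum of $Q_0$ tends to $8\theta^2$. In that range $n^{-1}\operatorname{tr}M(h)\le\alpha+o(1)$, so $Q_1\ge9\theta^2-12\theta^4-o(1)$.

For $h<n$, put $z=1/(\theta h)$. Then, uniformly,

$$Q_0(h)=\alpha+\theta^2\left\{\frac{(1-\alpha)z^2}{(1+\theta z)^2}+\frac8{(1+z)^2}\right\}+o(1).$$

As $\theta\to0$, uniformly for $\alpha\le6\theta^2$, the minimum of the expression in braces tends to 3 and its minimizers tend to 1. By continuity, for small $\theta$ we can choose $\alpha$ so that the infimum of $Q_0$ over $h<n$ tends to $8\theta^2+\theta^3$. At the minimizing $z$ we have $n^{-1}\operatorname{tr}M(h)\ge0.9\theta$ for large $n$. So by (3.4), $Q_1\le9\theta^2-0.8\theta^3+o(1)$ there.

For small $\theta$, any choice $h<n$ thus has inefficiency above $1+\theta/12$ under $H_0$, with probability tending to 1. The same is true of any choice $h\ge n$ under $H_1$. In one of the two models, the rule makes the wrong choice with probability at least $1/2$ for infinitely many $n$.

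In both models the minimal risk lies between $7\theta^2-o_p(1)$ and $9\theta^2+o_p(1)$, so the hypotheses of (i) hold for small $\theta$. Nonrandom means are extracted from $H_1$ as in the proof of Theorem 3. Finally, $\theta/12>\rho^{1/2}/40$. □

## 4. Examples.

Throughout this section $\sigma=1$. We first return to the design for which GCV was known to fail.

**EXAMPLE 1.** Li (1986) takes $\lambda_i=n^{1/2}$ and $\mu_i=n^{1/4}$ for $i\le n^{1/2}$. The other means are 0. The other eigenvalues equal 2 up to index $n/2$, and 1 thereafter. He finds $nR_n^*\sim(1+10^{1/2})n^{1/2}$ and $\hat h_G\sim(n/4)^{1/4}$. The ridge estimate chosen by GCV therefore has total loss about $6.5n^{1/2}$, against $4.16n^{1/2}$ for the best ridge estimate.

In (1.3), take $h=(n/4)^{1/4}$ and $c=1+3/(2h)$. The total risk is asymptotic to

$$h^2+n^{1/2}+n/(4h^2)=2n^{1/2},$$

and the total loss has variance $O(n^{1/2})$. By Theorems 1 and 2, both $\tilde\mu(\hat h_G)$ and $\bar\mu(\hat h_G)$ have total loss at most $(2+o_p(1))n^{1/2}$.

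The gain can be unbounded. Let $\lambda_1=\mu_1=n^{1/2}$, with all other eigenvalues 1 and all other means 0. Then $nR_n^*$ is of order $n^{1/2}$, while $b=(n^{-1/2},1,\dots,1)\in\mathcal B$ has $r(b)\le2$. Both estimates now have total loss $O_p(1)$.

The next example shows that the remainder in (2.1) has the right order.

**EXAMPLE 2.** Let $k=\lfloor n^{1/3}\rfloor$. Take $\lambda_i=n^4$ for $i\le k$, $\lambda_{k+1}=n^2$, and $\lambda_i=0$ otherwise. The only nonzero mean is $\mu_{k+1}=k^{1/2}\pm1$. Put $Q=\sum_{i\le k}e_i^2$. The choices $(c,h)=(1,\infty)$ and $(1,0)$ have total losses $\mu_{k+1}^2$ and $Q+e_{k+1}^2$.

If a member of (1.3) has total loss at most $3k$, its last $n-k-1$ coordinates force $c=1+O_p((k/n)^{1/2})$. Its total loss is then at least $\mu_{k+1}^2-o_p(k^{1/2})$ if $h\ge n^3$, and at least $Q-o_p(k^{1/2})$ if $h<n^3$.

Consider the event $|Q-k|\le k^{1/2}$, whose probability has a positive limit. On it, a rule must choose $h\ge n^3$ for the minus sign and $h<n^3$ for the plus sign. Otherwise its total loss exceeds $nL_n^\circ$ by at least $(1-o_p(1))k^{1/2}$. Given $Q$, this is a test between normal means two units apart, and its two error probabilities sum to at least $2\Phi(-1)$. Since $nL_n^\circ\le(1+o(1))k$, every rule incurs a remainder of the order in (2.1), for one of the signs, with probability bounded away from 0.

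Finally, the ordering that suffices for $C_L$ cannot replace (2.2).

**EXAMPLE 3.** Let $\mu=0$, $k=\lceil\log\log n\rceil$ and $J=\lfloor n/k\rfloor$. Let $P_1,\dots,P_J$ project onto disjoint blocks of $k$ coordinates, and put

$$A_j=2^{j-J}(I-P_j/2).$$

Then $0\le A_1\le\dots\le A_J\le I$, so the $I-A_j$ are ordered smoothers in the sense of Kneip (1994). The smallest total risk over the estimates $y-cA_jy$ is asymptotic to $k/4$, so (A.1°) holds.

Put $Q_j=\|P_je\|^2$. Since

$$\operatorname{tr}(I-P_j/2)=n-k/2,\qquad \|(I-P_j/2)y\|^2=\|e\|^2-3Q_j/4,$$

GCV selects the largest $Q_j$. The $j$th Stein estimate is $y-c_j(I-P_j/2)y$, where $c_j=1+O_p(n^{-1/2})$ uniformly in $j$. Its total loss is therefore $(1/4+o_p(1))Q_j+O_p(1)$. With probability tending to 1, $\max_jQ_j\ge\log n$, whereas $Q_1/k\to1$. The inefficiency of GCV among these Stein estimates tends to infinity.
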